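# Sharp Oracle Properties for Robust Identification of Gene-Environment Interactions under Arbitrary Independent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene-environment (G-E) interactions for a censored and possibly contaminated outcome can be identified by maximizing a Kaplan–Meier weighted exponential squared criterion with a sparse group penalty. The available consistency theorem concerns one local maximizer and assumes that the weighted sums are subgaussian. It requires interactions much larger than $\sqrt{a/n}+\sqrt{\log p/n}$, where $a$ is the number of relevant effects and $p$ the number of genes. In this study, the needed concentration is proved for an arbitrary independent censoring distribution. That distribution enters only through an effective sample size $N$, which is of order $n$ under light censoring. Interactions of order $\sqrt{\log a/N}+a/N$ suffice. The oracle property is established for every stationary point in a fixed ball, and for the unconstrained global maximizer. Examples show that each term in the tuning conditions is needed.

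**Keywords**: Gene-environment interaction; Kaplan–Meier weights; Oracle property; Robustness.

## 1 Introduction

The effect of a gene on survival may depend on a patient's exposures. Finding such effects means searching many candidates, with survival times that are often censored and sometimes wrong. It is therefore useful to know how weak an interaction can be, and how heavy the censoring, before a robust method fails.

Zhang, Chai and Ma (2020), henceforth ZCM, work with an accelerated failure time (AFT) model. They combine the exponential squared loss of Wang et al. (2013), the weights of Stute (1993), and a sparse group version of the MCP (Zhang, 2010) with tuning parameters $\lambda_1,\lambda_2$. Their Theorem 1 gives the rate $\sqrt{a/n}$ and the removal of all null effects. Its proof requires
$$\lambda_1\wedge\lambda_2\gg\sqrt{a/n}+(1+\Phi)\sqrt{\log p/n},\qquad \text{nonzero interactions}\gg\lambda_1\vee\lambda_2,\tag{1}$$
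where $\Phi$ is an irrepresentability constant that can be of order $\sqrt a$. Subgaussianity of the weighted score and Hessian is assumed (their C4). The estimator is defined as the global maximizer, whereas the proof addresses only local optimality of the oracle estimator.

Related work falls into two groups. The first treats robust G-E analysis of survival data, including marginal analysis with the same loss (Chai et al., 2017) and joint analysis with the absolute loss (Wu et al., 2018). The second has sharper theory but no censoring. Loh and Wainwright (2017) showed that concave penalties can dispense with irrepresentability. For robust losses, Loh (2017) proved that the local stationary point is unique and equals the oracle estimator. She uses an $\ell_1$ side constraint, a bound on the concavity of the penalty, and $n\gtrsim\max(a^2,a\log p)$. Pan, Sun and Zhou (2021) need the same sample size for the strong oracle property of a reweighted Huber estimator. Mei, Bai and Montanari (2018) bound the error of $\ell_1$-penalized stationary points, and Hammouda, Ndaoud and Seghouane (2024) study the exponential squared loss without sparsity. Liu et al. (2025) find the optimal signal conditions for bi-level selection with subgaussian errors.

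This study keeps the estimator of ZCM and strengthens their theorem in four respects.

1. Concentration of the weighted sums is proved, with no truncation of the weights and no lower bound on the probability of remaining uncensored.
2. In (1), $\Phi$ disappears, $\sqrt{a/n}$ is replaced by its square, and the threshold for an interaction within a detectable gene no longer depends on $p$. Under heavy censoring, $N$ takes the place of $n$.
3. The conclusion covers all stationary points in a fixed ball when $a+\log p=o(N)$, with no side constraint and any fixed MCP concavity. Under a further sparsity condition, it covers the global maximizer.
4. The resulting orders are sharp, as is the exponent of $n$ in $N$.

## 2 Methods

### 2.1 Data and model settings

Let $X\in\mathbb R^q$ and $Z\in\mathbb R^p$ be the E and G variables. Let $T$ and $C$ be the log event and censoring times, with $C=+\infty$ allowed. The model is
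$$T=\alpha_0+\sum_jX_j\alpha_j+\sum_kZ_k\beta_k+\sum_{j,k}X_jZ_k\gamma_{j,k}+\epsilon=U^\top\zeta+\epsilon,$$
where $U$ has dimension $d=(q+1)(p+1)$. True values carry a star. Write $b_k=(\beta_k,\gamma_{1,k},\dots,\gamma_{q,k})^\top$, and call gene $k$ *active* if $b_k^*\ne0$. The coordinates form three sets:

- $\mathcal A$ contains the $\alpha_j$, the main effects of active genes, and the nonzero interactions. Put $a=|\mathcal A|\ge2$.
- $\mathcal B_1$ contains all coordinates of inactive genes.
- $\mathcal B_2$ contains the zero interactions of active genes.

We observe $n$ independent copies $(y_i,\delta_i,u_i)$ of $(T\wedge C,1\{T\le C\},U)$. They are sorted by $y_i$, with events first in ties. All distributions may depend on $n$.

### 2.2 Robust estimation and identification

Let $\phi(x)=e^{-x^2/\theta}$ and $\psi=-\phi'$. Define
$$\omega_i=\frac{\delta_i}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_j},\qquad Q(\zeta)=\sum_i\omega_i\phi(y_i-u_i^\top\zeta),\qquad D=\nabla Q.$$
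The objective of ZCM is $L=Q-\mathrm{Pen}$, where
$$\mathrm{Pen}(\zeta)=\sum_k\rho(\|b_k\|;\lambda_1)+\sum_{j,k}\rho(|\gamma_{j,k}|;\lambda_2),\qquad \rho(t;\lambda)=\int_0^t(\lambda-x/s)_+\,dx.$$
Here $\theta,s>0$ are fixed and $\|\cdot\|$ is the Euclidean norm. A point is *stationary* if all one-sided directional derivatives of $L$ there are nonpositive. Every local maximizer is stationary.

### 2.3 Consistency properties

Let $S_T(t)=\Pr(T\ge t)$, $S_C(t)=\Pr(C\ge t)$ and $H=S_TS_C$. Fix any $r>1$. The *effective sample size* $N\le n$ is defined by
$$\nu(t)=\min\Big\{1,\frac{\log(e/H(t))}{\sqrt{nH(t)}}\Big\},\qquad N=\{E\nu(T)^r\}^{-2/r},$$
with $\nu=1$ where $H=0$. The two noise levels are
$$\kappa_1=\sqrt{\frac{\log d}{N}}+\frac aN,\qquad \kappa_2=\sqrt{\frac{\log a}{N}}+\frac aN .$$
Put $\bar Q(\zeta)=E\phi(T-U^\top\zeta)$, $\Gamma=E\{\psi'(\epsilon)UU^\top\}$ and $\|f\|_{sg}=\inf\{c:Ee^{f^2/c^2}\le2\}$. In the conditions below, $R,\mu>0$ are constants.

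**A1.** $T$ and $C$ are independent, and $\Pr(T\le C\mid T,X,Z)=\Pr(T\le C\mid T)$.

**A2.** $q$ is fixed, each moment of $\|X\|$ is bounded, and $\sup_{\|v\|=1}\|v^\top Z\|_{sg}$ is bounded.

**A3.** $\nabla\bar Q(\zeta^*)=0$. For all $\Delta$ supported on $\mathcal A$ with $\|\Delta\|\le R$,
$$\Delta^\top\nabla\bar Q(\zeta^*+\Delta)\le-\mu\|\Delta\|^2.\tag{2}$$

**A4.** For the constant $K$ in the theorems, $\lambda_1\ge K\kappa_1$ and $\lambda_2\ge K\kappa_2$. Active genes have $\|b_k^*\|\ge K\lambda_1$, and nonzero interactions have $|\gamma^*_{j,k}|\ge K\lambda_2$.

**A5.** Inequality (2) holds for all $\|\Delta\|\le R$.

**A6.** $\bar Q(\zeta^*+\Delta)\le\bar Q(\zeta^*)-\mu$ whenever $\|\Delta\|\ge R$.

A1 is C1 of ZCM. A3 is the population form of their C3 and C5, since by Taylor expansion $\Gamma_{\mathcal{AA}}\succeq2\mu I$ implies (2) for a small constant $R$. A2 replaces C4 by a condition on the covariates alone, and neither implies the other. The bound on $\|b_k^*\|$ is not listed by ZCM, but their Karush–Kuhn–Tucker step needs one too. A5 and A6 are used only in Theorem 2. Conditions like (2) appear in Mei et al. (2018).

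Call $\hat\zeta$ an *oracle solution* if $\hat\zeta_{\mathcal A^c}=0$, $D_{\mathcal A}(\hat\zeta)=0$ and $\|\hat\zeta-\zeta^*\|\le R$. The constants below depend only on $\eta,r,\theta,s,q,R,\mu$ and the bounds in A2. In particular, they do not depend on the censoring distribution.

**Theorem 1.** *Assume A1–A3. For each $\eta\in(0,1)$ there are constants $c,K$ such that, if $\kappa_1\le1/K$, the following hold with probability at least $1-\eta$.*

*(a) Oracle solutions exist, and each satisfies*
$$\|\hat\zeta-\zeta^*\|\le c\sqrt{a/N},\qquad\|\hat\zeta-\zeta^*\|_\infty\le c\kappa_2.$$

*(b) Under A4, each oracle solution is stationary. It selects exactly the active genes and the nonzero interactions, the latter with correct signs. At least one oracle solution is a local maximizer of $L$.*

**Theorem 2.** *Assume A1–A3 and A5. For each $\eta\in(0,1)$ there is a constant $K$ such that, if $\kappa_1\le1/K$ and A4 holds, the following hold with probability at least $1-\eta$.*

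*(a) The stationary points of $L$ within distance $R$ of $\zeta^*$ are exactly the oracle solutions.*

*(b) If also A6 holds and $sa(\lambda_1^2+\lambda_2^2)\le\mu$, then $L$ attains its maximum over $\mathbb R^d$. Its maximizers are exactly the maximizers of $Q$ subject to $\zeta_{\mathcal A^c}=0$, and they are oracle solutions.*

Thus selection is consistent if $a+\log p=o(N)$ and the inequalities in A4 hold with "$\gg$". The next result evaluates $N$ and shows that A3, A5 and A6 need neither moments nor symmetry of the errors.

**Proposition 1.** *(a) If the laws of $T$ and $C$ are fixed and $S_C(T)>0$ almost surely, then $N\to\infty$.*

*(b) Suppose $S_C(T)\ge c_0S_T(T)^\tau$ almost surely, for constants $c_0>0$ and $\tau\ge0$. If $\tau<1$ and $r<2/(1+\tau)$, then $N\asymp n$. If $\tau\ge1$, then $N\gtrsim n^{2/\{r(1+\tau)\}}/\log^2(en)$.*

*(c) Assume A2 and $EUU^\top\succeq c_0I$. Let $\epsilon$ be independent of $U$, with any fixed law. For every sufficiently large $\theta$, conditions A3, A5 and A6 hold for some $R,\mu$ after a shift of the intercept. If $\epsilon$ has a bounded unimodal density, this is true for every $\theta$ and every $R$.*

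The last case includes all centered normal–Cauchy mixtures. In that case, if $\|\zeta^*\|$ is bounded, Theorem 2(a) covers any algorithm that returns a stationary point of bounded norm, whatever its starting value. All proofs are in the Appendix.

## 3 Sharpness of the conditions

The three parts of the next theorem concern the logarithmic terms, the term $a/N$, and $N$ itself. In each, $q=1$.

**Theorem 3.** *(a) Let $X,Z_1,\dots,Z_p$ be independent random signs, with independent $N(0,1)$ errors and no censoring. Let $g\ge16$ genes be active, and $p\ge2g$. No method finds the active genes with probability above $1/2$ in all models whose nonzero blocks have norm at least $\sqrt{\log(p/2)/(4n)}$. Even given the active genes, no method finds the interactions with probability above $1/2$ in all models whose nonzero interactions have size at least $\sqrt{\log g/(4n)}$.*

*(b) Let $a$ be even, with $\sqrt n\ll a\ll n$. There are models satisfying A1–A3, A5 and A6, with $N(0,1)$ errors, $EUU^\top=I$, $S_C\ge1/2$, $p<a$ and all nonzero effects at least one, for which the following hold with probability tending to one. Here $c>0$ is a constant.*

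- *If $\lambda_1\wedge\lambda_2\le ca/n$, no oracle solution is stationary.*
- *If $a\gg n^{2/3}$, no choice of $(\lambda_1,\lambda_2)$ makes an oracle solution a global maximizer.*
- *If an interaction $0<\gamma^*_{1,1}\le ca/n$ is added, every oracle solution gives it the wrong sign.*

*(c) Let $\tau>1$ and $n,p\to\infty$. There are models satisfying A1–A3, A5 and A6, with $S_C=S_T^\tau$, that have the following property. For each $\eta>0$ there is $c>0$ such that, with probability at least $1-\eta-o(1)$, no oracle solution is stationary when $\lambda_1\le c\,n^{-1/(1+\tau)}\sqrt{\log p}$.*

Part (a) is a standard Fano bound, parallel to those of Liu et al. (2025). It shows that the signal conditions in A4 are rate optimal among all methods when $N\asymp n$ and $a\lesssim\sqrt{n\log n}$.

Part (b) shows that the term $a/N$ is needed for this estimator in denser models. Theorem 2(b) applies to these models when $a=o(n^{2/3})$, so that range is also sharp. Biases of order dimension over sample size are known for inverse probability weighting and for Z-estimators (Su et al., 2023; Lin et al., 2024). Here censoring creates such a bias although the errors are symmetric.

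Part (c) matches the exponent in Proposition 1(b) as $r\downarrow1$. Its proof also shows that C4 of ZCM fails in these models, where the censoring rate $\tau/(1+\tau)$ can be any number in $(1/2,1)$.

## 4 Discussion

The proofs rest on two devices. The first is a chaining bound for Kaplan–Meier sums in which $N$ replaces $n$. The second tests stationarity along a direction that is $\Gamma$-orthogonal to the coordinates not being shrunk. The score then needs to be linearized along only $d$ fixed vectors, and concavity of $Q$ is never used.

Several questions remain. Sharpness is up to constants, and under heavy censoring up to an arbitrarily small power of $n$. Parts (b) and (c) of Theorem 3 concern this estimator, and other methods may do better. We do not prove uniqueness of the oracle solution or bound the running time of an algorithm. Finally, A2 excludes designs whose largest eigenvalue diverges.

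## Appendix

Constants denoted by $c$ or hidden in $\lesssim$ do not depend on $K$, which is chosen last. It suffices to bound the failure probability by an absolute multiple of $\eta$.

Write $P$ for expectation, $P_n$ for the sample mean, and $\hat PF=\sum_i\omega_iF(T_i,u_i)$. Put $\sigma=N^{-1/2}$, $r'=r/(r-1)$, $\nu=\nu(T)$ and $\chi=1+\|X\|$. Let $[x]_B$ denote $x$ clipped to $[-B,B]$. Grouping $v^\top U$ by E variables, A2 gives
$$\|v^\top U/\chi\|_{sg}\lesssim\|v\|.$$
Hence each moment of $v^\top U$ is bounded over unit vectors $v$, and $\|\Gamma\|_{op}\lesssim1$.

Define $\xi=\delta\,1\{nH(T)\ge\eta\}/S_C(T)$. Since $\nu(\cdot)$ is nondecreasing, $S_T(t)\nu(t)\le E\nu\le\sigma$. By A1,
$$0\le1-E(\xi\mid T,U)\le\nu,\qquad E(\xi^2\mid T,U)\le nS_T(T)\nu^2/\eta\le n\sigma\nu/\eta .$$
For $W=W(T,U)\ge0$, Hölder's inequality therefore gives
$$P(\xi\nu W)\le P(\nu W)\le\sigma\|W\|_{L^{r'}},\qquad P(\xi^2W)\lesssim n\sigma^2\|W\|_{L^{r'}}.\tag{3}$$

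### Three lemmas

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-6\eta$ on which $|n\omega_i-\xi_i|\lesssim\xi_i\nu(T_i)$ for all $i$, and $P_n(\xi^2\chi^2)\lesssim n\sigma^2$.*

*Proof.* The second claim follows from (3) and Markov's inequality.

Let $\hat S_T(t)=\prod_{y_j<t}\{(n-j)/(n-j+1)\}^{\delta_j}$, and define $\hat S_C$ with exponents $1-\delta_j$. Then $\hat S_T(t)\hat S_C(t)=\hat H(t):=n^{-1}\#\{i:y_i\ge t\}$, and $n\omega_i=\delta_i/\hat S_C(y_i)$. Since $\Pr\{H(T\wedge C)<u\}\le u$, all subjects have $nH(y_i)\ge\eta$ with probability at least $1-\eta$. It remains to show
$$|S_C(t)/\hat S_C(t)-1|\lesssim\nu(t)\quad\text{for all }t\le y_n.\tag{4}$$

We may assume that $T$ and $C$ are continuous. Otherwise, map the extended line increasingly onto a bounded interval and open each atom into a short interval. Spread the mass of $T$ over its left half and that of $C$ over its right half. The quantities in (4) are recovered at the left endpoints.

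Let $\Pi$ be the right-continuous version of $\hat S_C/S_C$, stopped at $y_n$. On $\{H>0\}$ it is a nonnegative martingale with mean one and predictable variation
$$\langle\Pi\rangle(t)=\int_{-\infty}^{t\wedge y_n}\frac{(\hat S_C/S_C)^2}{n\hat H}\,\frac{-dS_C}{S_C}$$
(Gill, 1980, Section 3.2). The same holds with $T$ in place of $C$. By the maximal inequality, each of $\hat S_C/S_C$ and $\hat S_T/S_T$ stays below $1/\eta$ up to $y_n$ with probability at least $1-\eta$. Also $\Pr(\sup_{t\le y_n}H/\hat H\ge x)\le xe^{1-x}$ for $x\ge1$ (Shorack and Wellner, 1986, Section 10.3). So all three ratios are bounded outside probability $3\eta$.

On that event, as in Zhou (1991), $S_C/\hat S_C=(H/\hat H)(\hat S_T/S_T)\lesssim1$. Moreover,
$$\langle\Pi\rangle(t)\lesssim\frac1{nS_T(t)}\int_{-\infty}^td(1/S_C)\le\frac1{nH(t)}.$$
Stopping and Kolmogorov's inequality give
$$\Pr\Big\{\sup_{u\le t}|\Pi(u)-1|>x,\ \langle\Pi\rangle(t)\le v\Big\}\le v/x^2.$$
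Apply this where $H(t)=2^{-l}$, with $x=cl\sqrt{2^l/n}$, and sum over $l\ge1$. For large $c$, outside a further probability $\eta$, we get $|\Pi-1|\lesssim\log(e/H)/\sqrt{nH}$ everywhere. Together with $S_C/\hat S_C\lesssim1$, this proves (4). ∎

For a bounded set $\mathcal K\ni0$, let $\mathrm{rad}(\mathcal K)=\sup_{\mathcal K}\|\Delta\|$ and $\mathrm{gw}(\mathcal K)=E\sup_{\mathcal K}\mathbf g^\top\Delta$, with $\mathbf g$ standard normal. We use Talagrand's majorizing measure theorem in the following form (Liaw et al., 2017, Theorem 4.1 of the arXiv version). If $\|Y_\Delta-Y_{\Delta'}\|_{sg}\le\ell\|\Delta-\Delta'\|$ on $\mathcal K$, then with probability at least $1-e^{-t}$,
$$\sup_{\mathcal K}|Y_\Delta-Y_0|\lesssim\ell\{\mathrm{gw}(\mathcal K)+\sqrt t\,\mathrm{rad}(\mathcal K)\}.\tag{5}$$

The next lemma is a multiplier inequality in the spirit of Mendelson (2016), proved by self-normalization (de la Peña et al., 2009).

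**Lemma 2.** *Let $m$ be a subject-level variable with $|m|\le\xi W$, where each moment of $W=W(T,U)$ is bounded. If $f=f(T,U)$ has $\|f\|_{sg}\le1$, then for all real $z$,*
$$E\exp\{z(P_n-P)(mf)-r'z^2P_nm^2/n\}\le e^{cz^2\sigma^2}.\tag{6}$$
*Consequently, $\|1_{\mathcal F}(P_n-P)(mf)\|_{sg}\lesssim\sigma$ for any event $\mathcal F$ on which $P_nm^2\lesssim n\sigma^2$.*

*Proof.* We have $e^y\le1+y+y^2e^{|y|}/2$, $(1+y)_+\le1+y+y^2/4$ and $|xf|-r'x^2\le f^2/(4r')$. These yield
$$e^{xf-r'x^2}\le1+xf+x^2f^2e^{f^2/(4r')}.$$
Take $x=zm/n$. The variable $W^2f^2e^{f^2/(4r')}$ is bounded in $L^{r'}$. By (3), the right side has expectation at most $1+zP(mf)/n+cz^2\sigma^2/n$. Multiplying over subjects gives (6), and Chernoff's bound gives the last claim. ∎

**Lemma 3.** *Let $t\ge1$. Each of the following holds on $\mathcal E$, outside an event of probability $4e^{-t}$.*

*(a) If $\Psi(\epsilon,0)=0$ and $|\Psi(\epsilon,x)-\Psi(\epsilon,x')|\lesssim|x-x'|$, then*
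$$\sup_{\mathcal K}|(\hat P-P)\Psi(\epsilon,U^\top\Delta)|\lesssim\sigma\{\mathrm{gw}(\mathcal K)+\sqrt t\,\mathrm{rad}(\mathcal K)\}.$$

*(b) If $v$ is a fixed vector with $\|v\|\lesssim1$, and $\mathrm{rad}(\mathcal K)\le1$, then*
$$\sup_{\mathcal K}|(\hat P-P)\{v^\top U\,\psi(\epsilon-U^\top\Delta)\}|\lesssim\sigma\{\mathrm{gw}(\mathcal K)+\sqrt t\}.$$

*Proof.* (a) Put $F_\Delta=\Psi(\epsilon,U^\top\Delta)$. On $\mathcal E$,
$$|(\hat P-P)F_\Delta|\lesssim|(P_n-P)(\xi F_\Delta)|+|(P_n-P)(\xi\nu|F_\Delta|)|+P(\nu|F_\Delta|).$$
The last term is $\lesssim\sigma\|\Delta\|$ by (3). The increments of $F_\Delta/\chi$ and $|F_\Delta|/\chi$ have subgaussian norm $\lesssim\|\Delta-\Delta'\|$. Apply Lemma 2 to them with $\mathcal F=\mathcal E$ and $m=\xi\chi$ or $m=\xi\nu\chi$, and then use (5).

(b) Put $V=v^\top U/\chi$, $F_\Delta=\chi V\psi(\epsilon-U^\top\Delta)$ and $I=1\{\xi\chi^2\le n\sigma/\sqrt t\}$. Since $\psi$ is bounded, on $\mathcal E$,
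$$|(\hat P-P)F_\Delta|\lesssim|(P_n-P)(\xi IF_\Delta)|+(P_n+P)\{\xi(\nu+1-I)\chi|V|\}+P(\nu\chi|V|).$$
By (3), $P(\nu\chi|V|)\lesssim\sigma$ and
$$P\{\xi(1-I)\chi|V|\}\le\frac{\sqrt t}{n\sigma}P(\xi^2\chi^3|V|)\lesssim\sigma\sqrt t.$$
Lemma 2 with $m=\xi(\nu+1-I)\chi$ then bounds the middle term by $c\sigma\sqrt t$. With $m=\xi I\chi$, it gives the same bound for $|(P_n-P)(\xi IF_0)|$. Each bound fails with probability at most $e^{-t}$.

For the increments, take $m=\xi I\chi^2V$ and $f_\Delta=\psi(\epsilon-U^\top\Delta)/\chi$. The variable $Y=t\xi^2I\chi^4/(n\sigma)^2$ lies in $[0,1]$. For a small constant $c_0$, convexity and (3) give
$$Ee^{c_0YV^2}\le1+E(Ye^{c_0V^2})\le1+ct/n.$$
So $\sum_iY_iV_i^2\lesssim t$ outside probability $e^{-t}$, which says that $P_nm^2\lesssim n\sigma^2$. Lemma 2 on this event and (5) finish the proof. ∎

### Proof for Theorem 1

Steps 1 and 2 are stated in the generality needed for Theorem 2. Let $\mathcal S$ be the set of $\Delta$ with $\|\Delta\|\le R$ that satisfy (2). Put
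$$\Omega(\Delta)=\kappa_1\|\Delta_{\mathcal B_1}\|_1+\kappa_2\|\Delta_{\mathcal B_2}\|_1.$$

**Step 1 (localization).** The function
$$\Psi(\epsilon,x)=[x]_B\,\psi(\epsilon-x)+\|\psi\|_\infty(|x|-B)_+$$
is Lipschitz in $x$ uniformly in $\epsilon$, and $0\le\Psi-x\psi(\epsilon-x)\lesssim x^2/B$. Fix a large constant $B$. For $\Delta\in\mathcal S$,
$$\Delta^\top D(\zeta^*+\Delta)\le-\tfrac\mu2\|\Delta\|^2+(\hat P-P)\Psi(\epsilon,U^\top\Delta).$$

For $M\ge1$ and $l\ge0$, let $x_l=2^lM^2a\sigma^2$ and $\mathcal K_l=\{\Delta:\|\Delta\|^2+M\Omega(\Delta)\le x_l\}$. Since $|\mathcal B_1|\le d$ and $|\mathcal B_2|\le qa$,
$$\mathrm{rad}(\mathcal K_l)\le\sqrt{x_l},\qquad \mathrm{gw}(\mathcal K_l)\lesssim\sqrt{ax_l}+x_l/(M\sigma).$$
Apply Lemma 3(a) with $t=2^lt_0$, for a large constant $t_0$. Outside probability $\eta$, the supremum over each $\mathcal K_l$ is at most $cx_l/M$, where $c$ does not depend on $M$. Fix $M\ge8c/\mu$.

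Given $\Delta\notin\mathcal K_0$, the smallest $l$ with $\Delta\in\mathcal K_l$ has $x_l\le2\{\|\Delta\|^2+M\Omega(\Delta)\}$. Therefore
$$\Delta^\top D(\zeta^*+\Delta)\le-\tfrac\mu4\|\Delta\|^2+\tfrac{\mu M}4\Omega(\Delta)\qquad\text{for all }\Delta\in\mathcal S\setminus\mathcal K_0.\tag{7}$$
For large $K$, $\mathrm{rad}(\mathcal K_0)\le M/\sqrt K<\min(1,R)$.

**Step 2 (linearization).** Letting $\Delta\to0$ in (2) shows that $\Gamma_{\mathcal{AA}}\succeq\mu I$. With $e_j$ the coordinate vectors, define $v_j\in\mathbb R^d$ by
$$(v_j)_{\mathcal A^c}=(e_j)_{\mathcal A^c},\qquad(\Gamma v_j)_{\mathcal A}=(e_j)_{\mathcal A}.$$
Then $\|v_j\|\lesssim1$. For $j\notin\mathcal A$, these are decorrelated score directions of the kind used by Ning and Liu (2017).

On $\mathcal K_0$, Taylor expansion and $\nabla\bar Q(\zeta^*)=0$ give
$$|v_j^\top\{\nabla\bar Q(\zeta^*+\Delta)+\Gamma\Delta\}|\lesssim\|\Delta\|^2\lesssim a\sigma^2.$$
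Also $\sigma\,\mathrm{gw}(\mathcal K_0)\lesssim a\sigma^2$. Apply Lemma 3(b) with $t=t_0+\log d$ for $j\in\mathcal B_1$, and with $t=t_0+\log\{(q+1)a\}$ otherwise. Outside probability $\eta$, for all $\Delta\in\mathcal K_0$,
$$|v_j^\top\{D(\zeta^*+\Delta)+\Gamma\Delta\}|\lesssim\begin{cases}\kappa_1,&j\in\mathcal B_1,\\ \kappa_2,&j\in\mathcal A\cup\mathcal B_2.\end{cases}\tag{8}$$

**Step 3 (conclusion).** Maximize $Q$ over $\{\zeta_{\mathcal A^c}=0,\ \|\zeta-\zeta^*\|\le R\}$. By (7), the outward derivative on the boundary sphere is negative. So the maximizer is interior, and it is an oracle solution.

Any oracle solution $\hat\zeta=\zeta^*+\Delta$ has $\Delta^\top D(\hat\zeta)=0=\Omega(\Delta)$. By (7), $\Delta\in\mathcal K_0$, which is the Euclidean bound. The left side of (8) equals $|\Delta_j|$ for $j\in\mathcal A$, and $|D_j(\hat\zeta)|$ for $j\notin\mathcal A$. The first identity completes (a).

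Now assume A4 with $K$ large. Active genes have $\|\hat b_k\|>s\lambda_1$. Nonzero interactions have the correct sign and $|\hat\gamma_{j,k}|>s\lambda_2$. Each inactive block of $D(\hat\zeta)$ has norm below $\lambda_1/2$, and $|D_j(\hat\zeta)|<\lambda_2/2$ on $\mathcal B_2$.

Recall that $\rho(t;\lambda)\ge\lambda t/2$ for $t\le s\lambda$, and that $\rho$ is constant beyond $s\lambda$. By the mean value theorem, for $\zeta$ near $\hat\zeta$,
$$L(\zeta)\le Q(\zeta_{\mathcal A},0)-\mathrm{Pen}(\zeta^*),$$
with equality at $\hat\zeta$. Hence every oracle solution is stationary, and the one constructed above is a local maximizer. ∎

### Proof for Theorem 2

We work on the event where (7) and (8) hold. By A5, $\mathcal S$ is the whole ball and $\Gamma\succeq\mu I$. Let $\hat\zeta=\zeta^*+\Delta$ be stationary, with $\|\Delta\|\le R$.

**Step 1 (the penalty).** Call an active gene *shrunk* if $\|\hat b_k\|<s\lambda_1$, and a nonzero interaction *shrunk* if $|\hat\gamma_{j,k}|<s\lambda_2$. Let $\mathcal M$ consist of the coordinates in $\mathcal A$ that belong to a shrunk gene or interaction. Put $\mathcal J=\mathcal M\cup\mathcal A^c$.

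For $K\ge2s$, a shrunk gene has error at least $K\lambda_1/2$, and a shrunk interaction has error at least $K\lambda_2/2$. Since $\lambda_1\wedge\lambda_2\ge K\kappa_2$,
$$\kappa_2\sqrt{|\mathcal M|}\lesssim K^{-2}\|\Delta_{\mathcal J}\|.\tag{9}$$

Let $h$ be any vector with $h_{\mathcal J}=\Delta_{\mathcal J}$. Stationarity in the direction $-h$ gives $h^\top D(\hat\zeta)\ge-\mathrm{Pen}'(\hat\zeta;-h)$. Consider one penalty term, with tuning parameter $\lambda$, and let $t$ be the norm of the corresponding part of $\Delta$. Its contribution to the right side is as follows.

- An inactive gene or zero interaction contributes $t(\lambda-t/s)_+$. This is nonnegative and at least $K^{-1/2}(\lambda t-t^2/s)$.
- A shrunk gene or interaction contributes at least $-\lambda t\ge-2t^2/K$.
- Any other term contributes zero.

Drop the interaction terms of inactive genes and sum the rest:
$$h^\top D(\hat\zeta)\ge\sqrt{K/(q+1)}\;\Omega(\Delta)-cK^{-1/2}\|\Delta_{\mathcal J}\|^2.\tag{10}$$
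For $h=\Delta$ and large $K$, this contradicts (7) unless $\Delta\in\mathcal K_0$. So (8) applies to $\Delta$.

**Step 2 (exact selection).** Now choose $h$ by
$$h_{\mathcal J}=\Delta_{\mathcal J},\qquad(\Gamma h)_{\mathcal J^c}=0.$$
Since $\Delta-h$ is supported on $\mathcal J^c$, we have $h^\top\Gamma\Delta=h^\top\Gamma h\ge\mu\|h\|^2$. Moreover,
$$h=\sum_{j\notin\mathcal A}\Delta_jv_j+\sum_{j\in\mathcal M}(\Gamma h)_jv_j,$$
because the two sides agree on $\mathcal A^c$ and their images under $\Gamma$ agree on $\mathcal A$. By (8), (9) and $\|\Delta_{\mathcal J}\|\le\|h\|$,
$$h^\top D(\hat\zeta)\le-\mu\|h\|^2+c\,\Omega(\Delta)+c\kappa_2\sqrt{|\mathcal M|}\,\|h\|\le-(\mu-cK^{-2})\|h\|^2+c\,\Omega(\Delta).$$
For large $K$, comparison with (10) forces $h=0$. Hence $\hat\zeta_{\mathcal A^c}=0$, and $\mathcal M$ is empty by (9). The penalty then has zero derivative along $\pm e_j$ for $j\in\mathcal A$, so $D_{\mathcal A}(\hat\zeta)=0$. Together with Theorem 1(b), this proves (a).

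**Step 3 (a uniform law on an unbounded set).** Let $\Theta=\{\mathrm{Pen}\le1\}$. We separate large and small coefficients, as in Zhang and Zhang (2012). For $\zeta\in\Theta$, write $\zeta=\zeta'+\zeta''$, where $\zeta''$ collects the blocks with $\|b_k\|\le s\lambda_1$. Then $\zeta'$ has at most $k_0=\lfloor2/(s\lambda_1^2)\rfloor$ nonzero gene blocks. Also $\|\zeta''\|_1\lesssim1/\lambda_1$ and $\|\zeta''\|^2\le2s$.

Put $B=\sqrt K$, $x'=[T-U^\top\zeta']_B$ and $x''=U^\top\zeta''$. Separating the cases $|x''|\le B/2$ and $|x''|>B/2$ gives
$$|\phi(T-U^\top\zeta)-\phi(x'-x'')|\le\phi(B/2)+2|x''|/B\lesssim(1+|x''|)/B.$$
Thus, on $\mathcal E$,
$$|Q-\bar Q|\lesssim\sigma+P_n(\xi\nu)+|(P_n-P)\{\xi\phi(x'-x'')\}|+B^{-1}(P_n+P)\{\xi(1+|x''|)\}.$$
Here $P(\xi|x''|)\lesssim1$, and $E|(P_n-P)\xi|\lesssim\sigma$ by (3). Let $\varepsilon_i$ be independent random signs. Symmetrization and contraction, applied to $\phi-1$ and to $|\cdot|$, yield
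$$E\Big[1_{\mathcal E}\sup_\Theta|Q-\bar Q|\Big]\lesssim\sigma+B^{-1}+E\sup_\Theta|P_n(\varepsilon\xi x')|+E\sup_\Theta|P_n(\varepsilon\xi x'')|.$$

Use (6) with $m=\varepsilon\xi\chi$ and $f$ proportional to $\pm U_j/\chi$. Summing over $j$ and applying Jensen's inequality gives $E\|P_n(\varepsilon\xi U)\|_\infty\lesssim\sigma\sqrt{\log d}$. So the last term is $\lesssim\sigma\sqrt{\log d}/\lambda_1\le1/K$.

For the preceding term, write $[x]_B=-B+\int_{-B}^B1\{x>t\}\,dt$. The sets $\{T-U^\top\zeta'>t\}$ lie in a union of at most $d^{k_0}$ classes of half-spaces, each of VC dimension $\lesssim1+k_0$. By Sauer's lemma, the union has VC dimension $\lesssim1+k_0\log d$. Condition on the data and apply Dudley's entropy bound for the probability measure proportional to $\xi_i^2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). The term is at most
$$cB\sqrt{1+k_0\log d}\;E(P_n\xi^2/n)^{1/2}\lesssim B\sigma\sqrt{1+k_0\log d}\lesssim B/K.$$
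The total is $\lesssim K^{-1/2}$. For large $K$, therefore, $\sup_\Theta|Q-\bar Q|\le\mu/5$ on $\mathcal E$, outside probability $\eta$.

**Step 4 (the global maximizer).** We have $\mathrm{Pen}(\zeta^*)\le\mu/2$, and $\mu\le\bar Q(\zeta^*)\le1$ by A6. So $\zeta^*\in\Theta$ and
$$L(\zeta^*)\ge\bar Q(\zeta^*)-0.7\mu>0.$$
Outside $\Theta$, $L<0$ because $Q\le1$. On $\Theta\cap\{\|\zeta-\zeta^*\|\ge R\}$, $L\le\bar Q(\zeta^*)-0.8\mu$. Hence $L$ attains its maximum, and only inside the ball. By (a), every maximizer $\hat\zeta$ is an oracle solution.

Finally, $\mathrm{Pen}(\hat\zeta)=\mathrm{Pen}(\zeta^*)$ is the largest value of the penalty on $\{\zeta_{\mathcal A^c}=0\}$. On that subspace,
$$Q(\zeta)-\mathrm{Pen}(\zeta^*)\le L(\zeta)\le L(\hat\zeta)=Q(\hat\zeta)-\mathrm{Pen}(\zeta^*).$$
So the two sets of maximizers coincide. ∎

### Proof for Proposition 1

Part (a) follows from dominated convergence.

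For (b), use $\Pr\{S_T(T)\le u\}\le u$ and $H(T)\ge c_0S_T(T)^{1+\tau}$. If $r(1+\tau)<2$, then
$$E\nu^r\lesssim n^{-r/2}\int_0^1\log^r(e/u)\,u^{-r(1+\tau)/2}\,du\lesssim n^{-r/2}.$$
If $\tau\ge1$, the bound $\nu\le\log(en)\min\{1,(nH)^{-1/2}\}$ gives $E\nu^r\lesssim\log^r(en)\,n^{-1/(1+\tau)}$.

For (c), put $\bar\phi(x)=E\phi(\epsilon-x)$. This function is positive, has bounded derivatives, and vanishes at infinity. As $\theta\to\infty$, $\bar\phi(\sqrt\theta x)\to e^{-x^2}$ uniformly, together with two derivatives. So for large $\theta$, $\bar\phi$ has a unique maximizer, at which $\bar\phi''<0$.

Suppose instead that $\epsilon$ has a bounded unimodal density $f$, with mode $0$ without loss of generality. Then
$$e^{x^2/\theta}\bar\phi'(x)=\int e^{(2xy-y^2)/\theta}\,df(y)$$
has a strictly negative derivative, because $y\,df(y)$ is nonpositive and not identically zero. So for every $\theta$, $\bar\phi'$ has exactly one zero, and that zero is simple. This is a strict form of the unimodality theorem of Ibragimov (1956).

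In either case, shift the intercept so that the maximizer is $0$. Then $\bar Q(\zeta^*+\Delta)=E\bar\phi(U^\top\Delta)$ and $\nabla\bar Q(\zeta^*)=0$. The bound $x\bar\phi'(x)\le\bar\phi''(0)x^2+c|x|^3$ gives A5 for small $R$.

By the Paley–Zygmund and Markov inequalities, there is $c_1>0$ with $\Pr(c_1\le|v^\top U|\le1/c_1)\ge c_1$ for all unit $v$. This gives A6 for any $R$. In the unimodal case, $x\bar\phi'(x)\le0$ everywhere, and $x\bar\phi'(x)\le-cx^2$ on $|x|\le R/c_1$. So A5 also holds for any $R$. ∎

### Proof for Theorem 3

**(a)** For the first claim, fix $g-1$ active genes and place one main effect of the stated size on one of the other $M=p-g+1$ genes. For the second, place one interaction of the stated size on one of the $M=g$ active genes. In both families, the pairwise Kullback–Leibler divergences are at most $(\log M)/4$. Fano's inequality bounds the worst-case error probability below by $3/4-\log2/\log M\ge1/2$.

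**(b) Step 1 (the model).** Let $g=a-2$ and $p=g+1$. Let $X,Z_0,Z_1,Z_2$ and $Z_3,Z_5,\dots,Z_{g-1}$ be independent random signs, with $Z_0$ unobserved. Set $Z_{2l}=Z_0Z_{2l-1}$ for $2\le l\le g/2$, and $Z_{g+1}=Z_1Z_2$. For a large constant $B$, let
$$T=B(X+Z_1+Z_2)+\sum_{k=3}^gZ_k+\gamma XZ_1+\epsilon,\qquad0\le\gamma\le a/n,$$
with independent $\epsilon\sim N(0,1)$. Independently, let $C$ equal $3B$ or $+\infty$ with probability $1/2$ each.

The coordinates of $U$ are distinct products of independent signs, so $EUU^\top=I$. Conditioning on $Z_0$ verifies A2. Proposition 1 gives A3, A5 and A6, with no shift by symmetry, and gives $N\asymp n$ for $r<2$. Here $\Gamma=\mu_0I$, where $\mu_0=E\psi'(\epsilon)>0$.

Put $z_n=\sqrt{|\mathcal A|/n}$. Let $j$ be the coordinate of either $XZ_1$ or $Z_{g+1}$. We show that, for some $c'>0$ and with probability tending to one, every oracle solution $\hat\zeta=\zeta^*+\Delta$ satisfies
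$$D_j(\hat\zeta)+\mu_0\Delta_j\le-c'z_n^2.\tag{11}$$
By Theorem 1(a), it suffices to work uniformly over $\|\Delta\|\le Mz_n$, for each fixed $M$.

**Step 2 (expansion).** We use the following standard bound. Let $f_\vartheta$ be indexed by a subset of a ball of fixed radius in dimension $O(a)$, with $f_0=0$. Suppose its increments have subexponential norm at most $\ell\|\vartheta-\vartheta'\|$. Bernstein's inequality along dyadic nets gives
$$\sup_\vartheta|(P_n-P)f_\vartheta|=O_p\Big(\ell\sum_{l\ge1}2^{-l}\big(\sqrt{al/n}+al/n\big)\Big)=O_p(\ell z_n).\tag{12}$$

Let $w=\delta/S_C(T)\le2$. Up to time $3B$, $\hat S_C=1$. After it, $\hat S_C$ is the proportion with $C=\infty$ among subjects with $T>3B$. Since $\Pr(T>3B)\ge1/32$, we get $\max_i|n\omega_i-w_i|=O_p(n^{-1/2})$. By (12), $\sup_{\|v\|\le1}P_n|v^\top U_{\mathcal A}|=O_p(1)$. So replacing $\omega_i$ by $w_i/n$ changes $D_j$, and $D_{\mathcal A}$ in norm, by $O_p(n^{-1/2})=o_p(z_n^2)$.

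Define
$$\bar W=P_n\{w\psi(\epsilon)U_{\mathcal A}\},\qquad\bar Y=(P_n-P)\{wU_j\psi'(\epsilon)U_{\mathcal A}\}.$$
Both have mean zero and norm $O_p(z_n)$. Apply (12) to $w\,v^\top U_{\mathcal A}\{\psi(\epsilon-U^\top\Delta)-\psi(\epsilon)\}$, indexed by $(v,\Delta/z_n)$, with $\ell=O(z_n)$. Its mean is $-\mu_0v^\top\Delta_{\mathcal A}+O(z_n^2)$. Hence $D_{\mathcal A}(\hat\zeta)=0$ implies
$$\Delta_{\mathcal A}=\bar W/\mu_0+O_p(z_n^2)\quad\text{in norm}.$$

Next apply (12) to $wU_j\{\psi(\epsilon-U^\top\Delta)-\psi(\epsilon)+\psi'(\epsilon)U^\top\Delta\}$, indexed by $\Delta/z_n$, with $\ell=O(z_n^2)$. Its mean is $O(z_n^3)$, because $E\psi''(\epsilon)=0$. Also $P_n\{wU_j\psi(\epsilon)\}=O_p(n^{-1/2})$. Therefore
$$D_j(\hat\zeta)+\mu_0\Delta_j=-\bar Y^\top\bar W/\mu_0+o_p(z_n^2).$$

**Step 3 (the leading term).** In the double sum $\bar Y^\top\bar W$, the diagonal part has variance $O(a^2/n^3)$. The off-diagonal part has variance $O(a/n^2)$, since the summands of $\bar Y$ and $\bar W$ have covariance matrices of bounded operator norm. Both variances are $o(z_n^4)$.

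Now $\|U_{\mathcal A}\|^2=|\mathcal A|$, $E(w^2\mid T,U)=1+1\{T>3B\}$, and $\psi\psi'$ is odd. Thus
$$E\bar Y^\top\bar W=z_n^2\,E\{U_jJ(3B-U^\top\zeta^*)\},\qquad J(x)=E[\psi(\epsilon)\psi'(\epsilon)1\{\epsilon>x\}].$$
The function $J$ is continuous and vanishes at $\pm\infty$. Integration by parts gives $J(0)=E\{\epsilon_+\psi(\epsilon)^2\}/2>0$.

If $Z_0=-1$, then $\sum_{k=3}^gZ_k=0$. If $Z_0=1$, the absolute value of this sum diverges in probability. Since $U_j=1$ when $X=Z_1=Z_2=1$,
$$E\{U_jJ(3B-U^\top\zeta^*)\}\to\tfrac12E\big[U_jJ\{B(3-X-Z_1-Z_2)\}\big]\ge\tfrac12\Big\{\frac{J(0)}8-\sup_{x\ge2B}|J(x)|\Big\}.$$
This is positive for large $B$, which proves (11).

**Step 4 (consequences).** Let $\gamma=0$. Both choices of $j$ are outside $\mathcal A$, so $-D_j(\hat\zeta)\ge c'z_n^2$. Stationarity along $-e_j$ requires $\lambda_1\ge c'z_n^2$ in the case of $Z_{g+1}$. It requires $\lambda_2\ge c'z_n^2$ in the case of $XZ_1$, because $\hat\beta_1\ne0$ makes the derivative of $\|b_1\|$ vanish in that direction. This is the first claim.

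By Theorem 1(a), all active blocks have $\|\hat b_k\|\ge1/2$. So a stationary oracle solution has
$$\mathrm{Pen}(\hat\zeta)\ge g\,\rho(1/2;c'z_n^2)\gtrsim a^3/n^2.$$
If $a\gg n^{2/3}$, then $L(\hat\zeta)<0\le L(0)$, which is the second claim.

If $\gamma>0$, the coordinate of $XZ_1$ lies in $\mathcal A$. Then (11) gives $\hat\gamma_{1,1}\le\gamma-c'z_n^2/\mu_0$, which proves the third claim.

**(c)** Let $X,Z_1,\dots,Z_p$ be independent standard normal variables, and let $T=X+\epsilon$. Take $\epsilon=\pm\epsilon_0$ with equal probabilities, independently of the covariates, where $\epsilon_0=\sqrt\theta/4$. Let $C$ be independent of these, with $S_C=S_T^\tau$.

Here $\bar\phi(x)$ is proportional to $\phi(x)\cosh(2x\epsilon_0/\theta)$, which is even and has $(\log\bar\phi)''<0$. So A3, A5 and A6 follow as in Proposition 1(c). Oracle solutions do not involve $Z$. By Theorem 1(a) with $p=1$ and Proposition 1(b), they lie within $1/\log n$ of $\zeta^*$ with probability tending to one.

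Condition on all $(X_i,T_i,C_i)$. The scores of the $p$ main G effects are
$$\sum_i\omega_i\psi(\epsilon_i-\Delta_0-\Delta_1X_i)Z_{ik},\qquad k=1,\dots,p.$$
These are independent Gaussian processes in $\Delta\in\mathbb R^2$, with standard deviation $\psi(\epsilon_0)\|\omega\|$ at $\Delta=0$. With probability tending to one, $\max_i|X_i|\le2\sqrt{\log n}$, so their increments have standard deviation $\lesssim\|\omega\|\sqrt{\log n}\,\|\Delta-\Delta'\|$.

By (5) with $t=2\log p$, they all vary by $o_p(\|\omega\|\sqrt{\log p})$ over $\|\Delta\|\le1/\log n$. The maximum of $p$ independent standard normal variables is $\{1+o_p(1)\}\sqrt{2\log p}$. Hence, with probability tending to one, stationarity of an oracle solution requires
$$\lambda_1\ge\psi(\epsilon_0)\|\omega\|\sqrt{\log p}.$$

Finally, $\Pr\{\delta=1,S_T(T)\le u\}=u^{1+\tau}/(1+\tau)$. Take $u=(M/n)^{1/(1+\tau)}$, with $M$ a large constant. With probability at least $1-\eta/2$, some uncensored subject has $S_C(y_i)\le u^\tau$. By the martingale bound in Lemma 1, $\hat S_C\le2S_C/\eta$ up to $y_n$ with probability at least $1-\eta/2$. On both events,
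$$\|\omega\|\ge\frac{\eta}{2nu^\tau}\gtrsim n^{-1/(1+\tau)},$$
which proves (c). It also shows that the $\sqrt n$-scaled score of a main G effect at $\zeta^*$ is not tight, so C4 of ZCM fails. ∎
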